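# ON THE NUMBER OF OBJECTIVES NEEDED IN SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set optimization problems, under the lower set relation, whose values are compact subsets of a fixed convex body in $\mathbb R^n$. We ask whether they can be rewritten with compact convex values in $\mathbb R^m$, where $m,n\ge2$, without changing the set relation or its strict version. This is always possible, even for $m=2$, and we determine the exact cost. For $\alpha\ge1$, a Lipschitz rewriting which turns every gap $\varepsilon$ between two values into a gap of at least $c\varepsilon^\alpha$ exists for all these problems if and only if $\alpha(m-1)>2(n-1)$. For convex-valued problems the condition is $\alpha(m-1)>n-1$ or $m=n$. In particular, $2n$ is the least dimension in which all these problems can be made convex-valued without loss. We also examine what happens to Kuroiwa's directional derivatives, to first order optimality conditions and to convexity.

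*2020 Mathematics Subject Classification.* 90C29, 49J53, 52A20.

*Key words and phrases.* Set optimization, embedding, number of objectives, scalarization, directional derivative.

## 1. Introduction

Let $E=\mathbb R^n$ and $E'=\mathbb R^m$, with $m,n\ge2$, be ordered by closed, convex, pointed and solid cones $K$ and $K'$. Fix $e\in\operatorname{int}K$ and $e'\in\operatorname{int}K'$. Notation introduced for $E$ is also used for $E'$, with a prime where necessary. Given a map $F$ from a set $X$ to the nonempty compact subsets of $E$, the problem with *$n$ objectives* is

$$\text{(SP)}\qquad\text{Minimize }F(x)\quad\text{subject to }x\in X.$$

Values are compared by the relations
$$A\le^l_K B\ \text{ if }\ B\subset A+K,\qquad A<^l_K B\ \text{ if }\ B\subset A+\operatorname{int}K.$$
A point $x_0$ is *minimal* if $F(x)\le^l_KF(x_0)$ implies $F(x_0)\le^l_KF(x)$, and *weak minimal* if no $x$ satisfies $F(x)<^l_KF(x_0)$. Both relations are described by the *gap*
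$$\tau(A,B)=\min\{t\in\mathbb R\mid B+te\subset A+K\},$$
a standard scalarization (see [8]). Indeed, $A\le_K^lB$ means $\tau(A,B)\le0$, and $A<_K^lB$ means $\tau(A,B)<0$.

Kuroiwa [12] obtained derivatives and optimality conditions for (SP) by embedding $K$-convex sets in an ordered normed space of Rådström type [13]. This raises a question about the scope of his theory: which problems can be expressed by convex sets of a given dimension, and how faithfully? In vector optimization the number of objectives cannot in general be lowered, because the coordinatewise order of $\mathbb R^n$ has order dimension $n$ [5]. For sets the answer turns out to be very different.

Fix a convex body $\Omega\subset E$. Let $\mathcal C$ be the family of its nonempty compact subsets, and $\mathcal K$ the subfamily of convex ones.

**Definition 1.1.** A map $G$ from $X$ to the nonempty compact convex subsets of $E'$ is *equivalent* to $F$ if, for all $x_1,x_2\in X$, the numbers
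$$\tau=\tau(F(x_1),F(x_2)),\qquad \tau'=\tau'(G(x_1),G(x_2))$$
are both negative, both zero, or both positive. The equivalence has *exponent* $\alpha\ge1$ if there are constants $c_1,c_2>0$ such that always
$$c_1|\tau|^\alpha\le|\tau'|\le c_2|\tau|.\tag{1.1}$$
A *reduction* of $\mathcal C$ or $\mathcal K$ to $E'$ is a map $\Phi$ equivalent to the identity map of that family.

If $\Phi$ is a reduction, then $F$ and $\Phi\circ F$ have the same minimal and weak minimal solutions on every subset of $X$, and hence the same local solutions. The exponent controls approximate solutions. Call $x_0$ *$\varepsilon$-weak minimal* if $\tau(F(x),F(x_0))\ge-\varepsilon$ for all $x$. Then every $c_1\varepsilon^\alpha$-weak minimal point of $\Phi\circ F$ is $\varepsilon$-weak minimal for $F$.

Our main result determines all possible exponents.

**Theorem 1.2.** *Let $m,n\ge2$ and $\alpha\ge1$.*

(i) *$\mathcal K$ has a reduction to $E'$ with exponent $\alpha$ if and only if $\alpha(m-1)>n-1$ or $m=n$.*

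(ii) *$\mathcal C$ has a reduction to $E'$ with exponent $\alpha$ if and only if $\alpha(m-1)>2(n-1)$.*

*When exponent $1$ is possible, that is, when $m\ge n$ in* (i) *or $m\ge2n$ in* (ii)*, the reduction can be chosen with $\tau'(\Phi(A),\Phi(B))=\tau(A,B)$ for all $A,B$.*

Thus two objectives and convex values suffice, with a polynomial loss of accuracy, and $2n$ objectives remove the nonconvexity of the values with no loss. The negative statements already hold for single problems with finitely many real variables. They cannot be avoided by adapting the reduction to the problem.

The familiar reformulations of (SP) pass from sets to vectors [6, 9, 12], while reduction of the number of objectives has been studied for vector problems [2, 15]. Representations of finite orders by inclusion of plane figures are surveyed in [7]. The closest quantitative results are the entropy estimates for convex sets [3, 4] and Lipschitz functions [11]. For reductions with uniformly bounded values, they show that the non-strict versions of the inequalities in Theorem 1.2 are necessary. To our knowledge, the existence of the reductions and the treatment of the critical exponents are new. Classical ideas used in the proofs are credited where they occur.

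Section 2 collects formulas for the gap. We construct the reductions in Section 3 and prove their optimality in Section 4. Section 5 treats derivatives, optimality conditions and convexity.

## 2. Preliminaries: the gap between two sets

Put $p=n-1$ and $k=m-1$. Since $K$ is pointed, we can choose linear coordinates $E=\mathbb R^p\times\mathbb R$ in which $e=(0,1)$ and $K$ is the epigraph of a sublinear function $\gamma$ with
$$a|y|\le\gamma(y)\le|y|,\qquad a>0.$$
The gap is positively homogeneous and invariant under a common translation. Hence Theorem 1.2 does not depend on $\Omega$, and we take $\Omega=[-1,1]^n$.

For a nonempty compact set $A$, the set $A+K$ is the epigraph of
$$f_A(y)=\min_{(z,t)\in A}\bigl(t+\gamma(y-z)\bigr).$$
This function is $1$-Lipschitz, and it is convex if $A$ is convex. We have
$$\tau(A,B)=\max_{(y,t)\in B}(f_A(y)-t)=\max_{\mathbb R^p}(f_A-f_B).\tag{2.1}$$
The last maximum is attained at the projection of a point of $B$, hence in $[-1,1]^p$ if $B\in\mathcal C$.

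If $f$ is $a$-Lipschitz on a compact set $Y$, then $f_{\operatorname{gr}f}=f$ on $Y$. So the graphs of two such functions satisfy
$$\tau(\operatorname{gr}f,\operatorname{gr}g)=\max_Y(f-g).\tag{2.2}$$

The positive polar cone of $K$ has the base $W=U\times\{1\}$, where $U\subset\mathbb R^p$ is a convex body with $0$ in its interior. Put $\sigma_A(u)=\inf_{(y,t)\in A}(\langle u,y\rangle+t)$. By separation, compact convex sets satisfy
$$\tau(A,B)=\max_U(\sigma_A-\sigma_B).\tag{2.3}$$
For a concave $C^1$ function $g$ on $\mathbb R^p$, define the compact convex set
$$\mathsf S(g)=\operatorname{co}\{(\nabla g(u),\,g(u)-\langle u,\nabla g(u)\rangle)\mid u\in U\}.$$
A concave function is the minimum of its tangent functions, so
$$\sigma_{\mathsf S(g)}=g\quad\text{on }U.\tag{2.4}$$

**Lemma 2.1.** *Let $A,B$ be nonempty compact convex sets, and let $q$ be differentiable and strongly convex on $\mathbb R^p$. Then*
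$$\min(f_A+q)-\min(f_B+q)\le\tau(A,B).$$
*Equality holds if $-\nabla q(y_0)\in\partial f_A(y_0)$ for some maximizer $y_0$ of $f_A-f_B$.*

*Proof.* The inequality follows from (2.1). Under the additional condition, $y_0$ minimizes $f_A+q$, so the left side is at least $f_A(y_0)-f_B(y_0)$. $\square$

## 3. Reductions of set optimization problems

Let $\Sigma$ be an alphabet of $N\ge2$ letters, and let $0<\rho<1$. Denote by $\Lambda(N,\rho)$ the space of functions $\xi:\Sigma^{\mathbb N}\to\mathbb R$ for which there is $C$ such that
$$|\xi_\omega|\le C,\qquad|\xi_\omega-\xi_{\omega'}|\le C\rho^j\ \text{ whenever $\omega,\omega'$ have the same first $j$ letters.}$$
The least such $C$ is the norm of $\xi$. Reading $l$ letters as one identifies $\Lambda(N,\rho)$ with $\Lambda(N^l,\rho^l)$, up to equivalence of norms. We call this *grouping*. For a finite word $w$, the symbol $\xi_w$ is the value of $\xi$ at $w$ followed by repetitions of a fixed letter. The first $j$ letters of $\omega$ form the word $\omega|j$.

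A *system* on a family $\mathcal A$ of sets is a bounded map $\phi:\mathcal A\to\Lambda(N,\rho)$. Its *dimension* is $\log N/\log(1/\rho)$, and its *gap* is
$$\Delta_\phi(A,B)=\max_\omega\bigl(\phi_\omega(A)-\phi_\omega(B)\bigr).$$
The maximum exists by compactness of $\Sigma^{\mathbb N}$.

The construction has three steps. We express $\tau$ by a system of small dimension, lower the dimension further at the cost of an exponent, and realize the resulting system by convex sets.

Formula (2.3) uses $p$ parameters. The first lemma shows that nonlinear scalarizations need essentially half as many. It is an exact, multiscale counterpart of Dudley's approximation of convex sets [4].

**Lemma 3.1.** *There is a system on $\mathcal C$ of dimension $p$ with gap $\tau$. There are systems on $\mathcal K$ with gap $\tau$ whose dimensions are arbitrarily close to $p/2$.*

*Proof.* For $\mathcal C$, take $\Sigma=\{-1,1\}^p$ and $\phi_\omega(A)=f_A\bigl(\sum_{j\ge1}2^{-j}\omega_j\bigr)$, and apply (2.1).

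For $\mathcal K$, take an integer $L\ge5$ and put
$$\Sigma=\{0,\dots,L-1\}^p,\qquad\eta=\pi/L,\qquad\lambda_j=\tfrac16(2\eta)^{-j}.$$
Define
$$q_\omega(y)=|y|^2+3\sum_{i=1}^p\sum_{j\ge0}\frac{\eta^j}{\lambda_j}\sin\Bigl(\lambda_jy_i+\frac{2\pi\omega_{j+1,i}}L\Bigr),\qquad\phi_\omega(A)=\min(f_A+q_\omega).$$
Since $3\sum_j\eta^j\lambda_j=1$, the function $q_\omega$ is $C^2$ and its Hessian is at least the identity. Since $\eta^j/\lambda_j=6(2\eta^2)^j$, the map $\phi$ is bounded in $\Lambda(L^p,2\eta^2)$. Its dimension tends to $p/2$ as $L\to\infty$.

Given $A,B\in\mathcal K$, choose a maximizer $y\in[-1,1]^p$ of $f_A-f_B$ and a subgradient $\zeta\in\partial f_A(y)$. By Lemma 2.1, it suffices to find $\omega$ with $\nabla q_\omega(y)=-\zeta$.

Fix $i$ and put $r_0=-(\zeta_i+2y_i)/3\in[-1,1]$. Given $r_j\in[-1,1]$, choose $\omega_{j+1,i}$ so that
$$b_j=\cos(\lambda_jy_i+2\pi\omega_{j+1,i}/L)$$
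is within $\eta$ of $r_j$. This is possible because every angle is within $\pi/L$ of an available one. Put $r_{j+1}=(r_j-b_j)/\eta\in[-1,1]$ and continue. Then $r_0=\sum_j\eta^jb_j$, which says that $\partial_iq_\omega(y)=-\zeta_i$. $\square$

The next proof uses shifted staircases, a device from Kolmogorov's superposition theorem [10].

**Lemma 3.2.** *Let $\phi$ be a system of dimension $\delta$ with gap $\tau$, and let $\alpha>1$. There are systems $\psi$, of dimension arbitrarily close to $\delta/\alpha$, such that $\Delta_\psi$ has the sign of $\tau$ and $c_1|\tau|^\alpha\le|\Delta_\psi|\le c_2|\tau|$ for some $c_1,c_2>0$.*

*Proof.* Let $\phi$ be bounded by $C_0$ in $\Lambda(N,\rho)$, and put $\ell_j=C_0\rho^j$. Choose a smooth nondecreasing function $Q_0$ which vanishes on $[-3,3]$ and satisfies $Q_0(t+8)=Q_0(t)+8$. Put $Q_1(t)=Q_0(t-4)+4$. Both functions are Lipschitz and differ from the identity by at most $8$. On each interval of length $2$, at least one of them is constant.

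For $\omega\in\Sigma^{\mathbb N}$ and $\nu\in\{0,1\}^{\mathbb N}$, define
$$\psi_{\omega,\nu}(A)=\sum_{j\ge1}\ell_j^\alpha\,Q_{\nu_j}\bigl(\phi_{\omega|j}(A)/\ell_j\bigr).\tag{3.1}$$
The series is uniformly bounded. Suppose that two words over $\Sigma\times\{0,1\}$ agree in their first $i$ letters. Then their first $i$ terms coincide, and their $j$th terms, for $j>i$, differ by at most $17\ell_i\ell_j^{\alpha-1}$. Hence $\psi$ is bounded in $\Lambda(2N,\rho^\alpha)$. By grouping the letters of $\phi$ beforehand, we make its dimension as close to $\delta/\alpha$ as we wish.

Fix $A,B$ and write $\tau=\tau(A,B)$, so that $|\tau|\le2C_0$. We claim that, for any $\nu$ and any real numbers $t_j$, the sum
$$\sum_{j\ge1}\ell_j^\alpha\bigl(Q_{\nu_j}(t_j+\tau/\ell_j)-Q_{\nu_j}(t_j)\bigr)\tag{3.2}$$
has the sign of $\tau$ and has modulus between $c_1|\tau|^\alpha$ and $c_2|\tau|$.

Each term is zero or has the sign of $\tau$. The upper bound follows from $\sum_j\ell_j^{\alpha-1}<\infty$. If $\tau\ne0$, take the first $j\ge1$ with $\ell_j\le|\tau|/8$. Then $\ell_j\ge\rho|\tau|/8$, and the $j$th term has modulus at least $8\ell_j^\alpha$. This proves the claim.

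It remains to place $\Delta_\psi(A,B)$ between two sums of the form (3.2). For every word we have $\phi_{\omega|j}(A)\le\phi_{\omega|j}(B)+\tau$. Hence $\psi_{\omega,\nu}(A)-\psi_{\omega,\nu}(B)$ is at most (3.2) with $t_j=\phi_{\omega|j}(B)/\ell_j$.

For the other bound, choose $\omega$ with $\phi_\omega(A)-\phi_\omega(B)=\tau$. Put $t_j=\phi_\omega(B)/\ell_j-1$, and choose $\nu_j$ so that $Q_{\nu_j}$ is constant on $[t_j,t_j+2]$. This interval contains $\phi_{\omega|j}(B)/\ell_j$, while $\phi_{\omega|j}(A)/\ell_j\ge t_j+\tau/\ell_j$. So $\psi_{\omega,\nu}(A)-\psi_{\omega,\nu}(B)$ is at least the corresponding sum (3.2). $\square$

The last step is a version of Whitney's construction of a smooth function with many critical values [14].

**Lemma 3.3.** *If $\log N/\log(1/\rho)<k/2$, there is a bounded linear operator $T:\Lambda(N,\rho)\to C_b^2(\mathbb R^k)$ such that $\max_{U'}T\xi=\max_\omega\xi_\omega$ for all $\xi$.*

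*Proof.* After grouping, $36N^{2/k}\rho<1$. Put $L=\lceil N^{1/k}\rceil$, so that $(3L)^2\rho<1$.

Choose a closed cube $I_\emptyset\subset U'$. Given the cube $I_w$ of a finite word $w$, let its *core* be the concentric cube with one third of its side. Divide the core into $L^k$ equal cubes, and assign $N$ of them to the one-letter extensions of $w$. Let $\chi_w$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to $1$ on the core of $I_w$ and supported in $\operatorname{int}I_w$.

Write $w^-$ for $w$ without its last letter, and put
$$T\xi=\xi_\emptyset+\sum_{w\ne\emptyset}(\xi_w-\xi_{w^-})\chi_w.$$
Words of the same length $j$ have disjoint supports, so together they contribute $O(\|\xi\|\rho^j(3L)^{2j})$ to the $C^2$ norm. Thus $T$ is bounded.

For a given $u$, the nonempty words with $\chi_w(u)\ne0$ form a chain of initial segments. Moreover, $\chi_w(u)=1$ for all of them except possibly a last one. The series therefore telescopes.

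- If the chain is empty, then $T\xi(u)=\xi_\emptyset$.
- If it ends at $w$, then $T\xi(u)$ is a convex combination of $\xi_w$ and $\xi_{w^-}$.
- If it consists of all initial segments of $\omega$, then $T\xi(u)=\xi_\omega$.

The last case occurs for every $\omega$, at the point of $\bigcap_jI_{\omega|j}$. The formula for the maximum follows. $\square$

*Proof of the existence statements in Theorem 1.2.* Let $\phi$ be a system of dimension less than $k/2$. For a sufficiently large $M$, all the functions $T\phi(A)-M|\cdot|^2$ are concave. Define
$$\Phi(A)=\mathsf S'\bigl(T\phi(A)-M|\cdot|^2\bigr).\tag{3.3}$$
By (2.3), (2.4) and Lemma 3.3,
$$\tau'(\Phi(A),\Phi(B))=\Delta_\phi(A,B).$$

Suppose that the strict inequality in (i) or (ii) holds. If $\alpha=1$, Lemma 3.1 supplies a system of dimension less than $k/2$ with gap $\tau$. If $\alpha>1$, Lemmas 3.1 and 3.2 supply one whose gap has the sign of $\tau$ and satisfies (1.1).

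There remains the case $m=n$, $\alpha=1$ of (i). Assign to $A\in\mathcal K$ the convex hull in $E'$ of the graph of $a'f_A$ over $[-1,1]^p$. Since $f_A$ is convex, the graph and its hull have the same sum with $K'$. By (2.1) and (2.2), all gaps are multiplied by $a'$. A dilation by $1/a'$ completes the construction. $\square$

**Remark 3.4.** For $K=\mathbb R^n_+$, applying $\arctan$ to each standard coordinate preserves and reflects both relations between compact sets. In this case, every compact-valued problem is therefore equivalent to a convex-valued problem with two objectives, even if its values are not uniformly bounded.

## 4. Optimality of the exponents

Put $\kappa=1$ in the case of $\mathcal C$ and $\kappa=2$ in the case of $\mathcal K$. We shall use only sets $A_s$ and $A^\pm_{y,s}$, indexed by $|s|\le r_0$ and by $y$ in the ball $Y=\{y\in\mathbb R^p\mid|y|\le r_0\}$, which satisfy
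$$\begin{gathered}A^-_{y,s}\le^l_KA_s\le^l_KA^+_{y,s},\qquad\tau(A_s,A_{s'})=s-s',\\ \tau(A^-_{y,s},A^+_{y',s'})=s-s'-b|y-y'|^\kappa.\end{gathered}\tag{4.1}$$
Here $b$ and $r_0$ are small positive constants. We call these sets *test sets*.

**Example 4.1.** For $\kappa=1$, take the graphs over $Y$ of the functions $s$ and $s\pm b|\cdot-y|$. Then (4.1) follows from (2.2).

For $\kappa=2$, put $P=\mathsf S(-|\cdot|^2)$ and consider the map
$$F_0(z,\lambda)=z+\lambda P$$
on the open convex set
$$X_0=\{(z,\lambda)\in E\times(0,\infty)\mid z+\lambda P\subset\operatorname{int}\Omega\}.$$
It is of the form treated in [12, Example 3.3]. The function $\sigma_{F_0(z,\lambda)}(u)=\langle(u,1),z\rangle-\lambda|u|^2$ is affine in $(z,\lambda)$.

Fix any $x_0\in X_0$. Let $A_s$ and $A^\pm_{y,s}$ be the values of $F_0$ determined by
$$\sigma_{A_s}(u)=\sigma_{F_0(x_0)}(u)-2b|u|^2+s,\qquad\sigma_{A^\pm_{y,s}}(u)=\sigma_{A_s}(u)\pm2b|u-y|^2.$$
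For small $b$ and $r_0$ these values exist and $Y\subset U$. Then (4.1) follows from (2.3), the last gap being attained at $u=(y+y')/2$.

We need an elementary fact about Hölder maps. The density argument in its proof is familiar from the borderline case of Sard's theorem; see [1].

**Lemma 4.2.** *Let $Z\subset\mathbb R^k$, and let $h:Z\to\mathbb R^p$ satisfy $|h(v)-h(v')|\le C|v-v'|^\beta$, where $\beta>0$.*

(a) *If $\beta p\ge k$, then $h$ maps null sets to null sets. If $\beta p>k$, then $h(Z)$ is null.*

(b) *If $\beta>1$, $Z$ is measurable and $v\in Z$ is a density point, then $|h(v')-h(v)|=o(|v'-v|^\beta)$ as $v'\to v$ in $Z$.*

(c) *If $\beta>1$ and $\beta p=k$, then $h(Z)$ is null.*

*Proof.* The part of $Z$ in a cube of side $r$ has an image of outer measure $O(r^{\beta p})$. This gives (a).

For (b), fix $N$. If $v'\in Z$ is close enough to $v$, every ball of radius $|v'-v|/N$ centered on the segment $[v,v']$ meets $Z$. So $v$ and $v'$ are joined in $Z$ by $N$ steps of length at most $3|v'-v|/N$. Hence
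$$|h(v')-h(v)|\le C3^\beta N^{1-\beta}|v'-v|^\beta,$$
and $N$ is arbitrary.

For (c), we may assume that $Z$ is bounded and, after extending $h$, closed. Fix $\varepsilon>0$. Let $Z_j$ consist of the points $v\in Z$ such that $|h(v')-h(v)|\le\varepsilon|v'-v|^\beta$ for all $v'\in Z$ within distance $1/j$. A covering by small cubes shows that $h(Z_j)$ has outer measure $O(\varepsilon^p)$, uniformly in $j$. The sets $Z_j$ increase, and by (b) they cover almost all of $Z$. Now use (a) and let $\varepsilon\to0$. $\square$

Suppose that $\Phi$ assigns nonempty compact convex subsets of $E'$ to the test sets and preserves the sign of the gap. For a compact convex set $B\subset E'$, consider the Moreau envelope
$$H_B(v)=\min_{z\in\mathbb R^k}\bigl(f_B(z)+\tfrac12|z-v|^2\bigr).$$
It is convex and has a $1$-Lipschitz gradient. Lemma 2.1 gives
$$\tau'(B_1,B_2)=\max_{\mathbb R^k}(H_{B_1}-H_{B_2}).\tag{4.2}$$

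Write $H_s$ and $H^\pm_{y,s}$ for the envelopes belonging to $\Phi(A_s)$ and $\Phi(A^\pm_{y,s})$. Then $H^-_{y,s}\le H_s\le H^+_{y,s}$. Since $\tau(A^-_{y,s},A^+_{y,s})=0$, formula (4.2) shows that these three functions coincide at some point. We call such a point a *contact point* of $(y,s)$.

**Lemma 4.3.** *If $v$ and $v'$ are contact points of $(y,s)$ and $(y',s')$, respectively, then*
$$H_s(v)-H_{s'}(v)-\tau'\bigl(\Phi(A^-_{y,s}),\Phi(A^+_{y',s'})\bigr)\le\tfrac12|v-v'|^2.$$

*Proof.* The functions $H^+_{y',s'}$ and $H_{s'}$ have the same value and gradient at $v'$. The first has a $1$-Lipschitz gradient and the second is convex. Hence
$$H^+_{y',s'}(v)\le H_{s'}(v)+\tfrac12|v-v'|^2.$$
Combine this with $H_s(v)=H^-_{y,s}(v)$ and (4.2). $\square$

*Proof of the necessity statements in Theorem 1.2.* Let $\Phi$ have exponent $\alpha$ on the test sets, and put $\beta=2/(\kappa\alpha)$. The strict inequalities of the theorem read $\beta p<k$. Assume that $\beta p\ge k$.

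By Lemma 4.3 and (4.1), contact points $v,v'$ of $(y,s),(y',s)$ satisfy
$$c_1b^\alpha|y-y'|^{\kappa\alpha}\le\tfrac12|v-v'|^2.$$
For each $s$, a contact point $v$ therefore determines $y=h_s(v)$, and $h_s$ is a $\beta$-Hölder map onto $Y$. Lemma 4.2 forces $\beta p=k$ and $\beta\le1$. If $\alpha=1$, this means $\kappa=2$ and $m=n$, which is the exceptional case of (i).

It remains to exclude the case $\alpha>1$, $\beta p=k$.

*Step 1: a point which is in contact at many levels.* By the upper bound in (1.1), the set of triples $(y,s,v)$ with $v$ a contact point of $(y,s)$ is closed. Choose $R$ so large that the triples with $|v|\le R$ project onto a set of pairs $(y,s)$ of positive measure. Let $Z$ be their projection to the variables $(s,v)$, and let $Z_s$ denote its sections. Then $Z$ is compact, and $(s,v)\mapsto h_s(v)$ is continuous on $Z$ because its graph is compact.

For $M\in\mathbb N$, consider the pairs $(s,v)\in Z$ which satisfy
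$$\operatorname{vol}\{v'\in Z_s\mid|h_s(v')-h_s(v)|<r\}\le Mr^p\quad(r>0),\tag{4.3}$$
$$\operatorname{vol}\{v'\in Z_s\mid|v'-v|<r\}\ge r^k/M\quad(0<r\le1).\tag{4.4}$$
They form a Borel set, since it suffices to test rational $r$.

Fix $s$ such that $h_s(Z_s)$ has positive measure. The image under $h_s$ of Lebesgue measure on $Z_s$ is a finite measure, so its maximal function is finite Lebesgue almost everywhere. By Lemma 4.2(a), the points $v\in Z_s$ satisfying (4.3) for some $M$ form a set of positive measure. Almost all of them are density points of $Z_s$, and so satisfy (4.4) for large $M$.

By Fubini's theorem, there are now $M$, a point $v$, and a Borel set $J$ of positive measure such that $(s,v)\in Z$ satisfies (4.3) and (4.4) for all $s\in J$. We may take the diameter of $J$ as small as we wish.

*Step 2: the function $s\mapsto H_s(v)$.* Let $s'<s$ belong to $J$. By (1.1), (4.1) and (4.2),
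$$H_s(v)-H_{s'}(v)\ge c_1(s-s')^\alpha.\tag{4.5}$$
Put $r=((s-s')/b)^{1/\kappa}$. If $v'\in Z_{s'}$ and $|h_{s'}(v')-h_s(v)|\ge r$, the gap in Lemma 4.3 is nonpositive by (4.1). For such $v'$ we get
$$H_s(v)-H_{s'}(v)\le\tfrac12|v-v'|^2.\tag{4.6}$$

In view of (4.5), this cannot hold for $v'=v$. Thus $|h_{s'}(v)-h_s(v)|<r$. By (4.3) at level $s'$, inequality (4.6) therefore holds for all $v'\in Z_{s'}$ outside a set of measure at most $M(2r)^p$. By (4.4), it holds for some $v'$ with $|v'-v|^k\le2M^2(2r)^p$. Since $2p/k=\kappa\alpha$, we obtain
$$H_s(v)-H_{s'}(v)\le C(s-s')^\alpha.$$

So $s\mapsto H_s(v)$ is $\alpha$-Hölder on $J$, with $\alpha>1$. At a density point of $J$, Lemma 4.2(b) in dimension one contradicts (4.5). $\square$

## 5. Derivatives, optimality conditions and convexity

In Kuroiwa's normed space $\mathcal V(W)$, a pair $[A,B]$ is identified with the bounded function $\sigma_A-\sigma_B$ on $U$, under the supremum norm. Put
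$$\tau[A,B]=\sup_U(\sigma_A-\sigma_B).$$
His ordering cone $\mu(K)$ satisfies $-\mu(K)=\{\tau\le0\}$ and $-\operatorname{Int}\mu(K)=\{\tau<0\}$.

The derivative in [12] is defined through cluster points. We write $DF(x,d)$ only when the full limit of $t^{-1}[F(x+td),F(x)]$ exists as $t\downarrow0$. In that case
$$\tau\bigl(DF(x,d)\bigr)=\lim_{t\downarrow0}\frac{\tau(F(x+td),F(x))}t.\tag{5.1}$$
The necessary condition of [12, Theorem 4.4] asks that this number be nonnegative, and the sufficient condition of [12, Theorem 4.5] asks that it be positive. The gap-preserving reductions of Theorem 1.2 leave the quotient in (5.1) unchanged.

Recall also that $F$ is *$\mathcal V$-convex* when $x\mapsto\sigma_{F(x)}(u)$ is convex for every $u\in U$.

The derivative may fail to exist for very simple maps. For $K=\mathbb R^2_+$, the segment with endpoints $\pm(\cos x,\sin x)$ has no derivative in a nonzero direction at any $x\in(\pi/2,\pi)$, because the pointwise limit of the difference quotients is discontinuous on $U$. Raising the threshold for the exponent by one removes this difficulty.

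**Theorem 5.1.** *Let $\mathcal A=\mathcal C$ and $\kappa=1$, or $\mathcal A=\mathcal K$ and $\kappa=2$. Assume that $(\alpha-1)(m-1)>2(n-1)/\kappa$. Then $\mathcal A$ has a reduction $\Phi$ to $E'$ with exponent $\alpha$ and the following property.*

*Let $X$ be an open convex subset of a finite dimensional space, and let $F:X\to\mathcal A$. Then $D(\Phi\circ F)(x,d)$ exists for all $d$ and is a pair of compact convex sets*

(a) *at almost every $x$, if $F$ is locally Lipschitz in the Hausdorff metric;*

(b) *at every $x$, if $\mathcal A=\mathcal K$ and $F$ is $\mathcal V$-convex.*

*Proof.* Take $\phi$ from Lemma 3.1, chosen and grouped so that
$$\frac{\log2N}{(\alpha-1)\log(1/\rho)}<\frac k2.$$
Define $\psi$ by (3.1) and regard it as a system in $\Lambda(2N,\rho^{\alpha-1})$. Define $\Phi$ by (3.3), using $\psi$ and the operator $T$ of this space.

Consider the countably many functions $\phi_w\circ F$, where $w$ is a finite word. In case (a) they are locally Lipschitz with a common constant, so they are all differentiable at almost every point. In case (b) they are uniformly bounded. They are also convex, because
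$$\phi_w(A)=\min_{(y,t)\in A+K}(t+q_w(y))$$
with $q_w$ convex. In both cases, at the points in question, their difference quotients in a direction $d$ converge and are bounded uniformly in $w$.

The difference quotient of the $j$th term of $\psi\circ F$ is therefore $O(\ell_j^{\alpha-1})$, and it depends only on the first $j$ letters. Hence the difference quotients of $\psi\circ F$ converge, uniformly in the word, to an element $\xi\in\Lambda(2N,\rho^{\alpha-1})$.

By Lemma 3.3, $T$ preserves supremum norms. So the difference quotients of $\Phi\circ F$ converge uniformly on $U'$ to $T\xi$. For large $M$, this function is the pair $[\mathsf S'(T\xi-M|\cdot|^2),\mathsf S'(-M|\cdot|^2)]$. $\square$

Thus solutions survive a passage to two objectives, and derivatives can even be gained. Our last theorem shows that the strength of the first order necessary condition cannot be kept. Note that the map $F_0$ of Example 4.1 is $\mathcal V$-convex, has no local weak minimal solution, and satisfies $\tau(DF_0(x,(-e,0)))=-1$ at every point.

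**Theorem 5.2.** (a) *If $m<2n$, then for every reduction $\Phi$ of $\mathcal C$ to $E'$ there is a nonempty compact set $A\subset\operatorname{int}\Omega$ with*
$$\limsup_{t\downarrow0}\,t^{-1}\tau'(\Phi(A-te),\Phi(A))=0.\tag{5.2}$$

(b) *Let $m<n$, and let $G$ be any map with compact convex values in $E'$ which is equivalent to $F_0$. Then there is a dense set of points $x\in X_0$, of full measure if $G$ is continuous, at which*
$$\limsup_{t\downarrow0}\,t^{-1}\tau'(G(x+td),G(x))\ge0\quad\text{for every }d.$$
*At these points $DG(x,d)\notin-\operatorname{Int}\mu(K')$ whenever the derivative exists. The map $G$ is not $\mathcal V$-convex. If all its directional derivatives exist, it is not $\mathcal V$-pseudoconvex in the sense of* [12, Definition 5.5].

*Proof.* Use the test sets with $\kappa=1$ in (a). In (b), use those with $\kappa=2$ and put $\Phi=G\circ F_0^{-1}$. Fix $|s|<r_0$. We claim that (5.2) holds for $A=A^+_{y,s}$ for almost every $y\in Y$.

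We have $A^+_{y,s}-te=A^+_{y,s-t}$, and the quotients in (5.2) are negative. So the exceptional points are covered by the sets
$$Y_j=\{y\mid\tau'(\Phi(A^+_{y,s-t}),\Phi(A^+_{y,s}))\le-t/j\ \text{ for }0<t\le1/j\},$$
with $j$ large.

Let $y,y'\in Y_j$ satisfy $t:=b|y-y'|^\kappa\le1/j$. By (4.1), $A^-_{y,s}\le^l_KA^+_{y',s-t}$. Therefore
$$\tau'(\Phi(A^-_{y,s}),\Phi(A^+_{y',s}))\le-t/j.$$
For the corresponding contact points, Lemma 4.3 gives $b|y-y'|^\kappa\le\frac j2|v-v'|^2$. Thus every sufficiently small piece of $Y_j$ is a $(2/\kappa)$-Hölder image of a subset of $\mathbb R^k$. We have $k\le2p$ in (a) and $k<p$ in (b), so Lemma 4.2 shows that $Y_j$ is null. This proves the claim, and with it (a).

For (b), let $X_1$ be the set of $x$ such that (5.2) holds for $A=F_0(x)$. The test sets built at $x_0=(z_0,\lambda_0)$ satisfy
$$A^+_{y,s}=F_0\bigl(z_0+(-4by,\ s+2b|y|^2),\ \lambda_0\bigr).$$
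The first argument is a smooth coordinate system around $z_0$ in the variables $(y,s)$. Since $x_0$ is arbitrary, the claim shows that $X_1$ is dense. If $G$ is continuous, then $X_1$ is a Borel set, and it has full measure by Fubini's theorem.

Let $x\in X_1$, let $d$ be a direction, and put $d_0=(-e,0)$. Since $\sigma_{F_0}$ is affine in $x$ and $U$ is bounded, there is $L>0$ with $F_0(x+Ltd_0)\le^l_KF_0(x+td)$ for all small $t>0$. Consequently
$$\tau'(G(x+td),G(x))\ge\tau'(G(x+Ltd_0),G(x)).$$
The asserted inequality follows from (5.2), and the statement about $DG$ follows from (5.1).

Finally, the function $t\mapsto\tau'(G(x+td_0),G(x))$ vanishes at $0$ and is negative for small $t>0$. If $G$ were $\mathcal V$-convex, this function would be convex, which contradicts (5.2). If $G$ had all directional derivatives and were $\mathcal V$-pseudoconvex, the same negativity would give $DG(x,d_0)\in-\operatorname{Int}\mu(K')$, again a contradiction. $\square$
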